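\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bw}{\bar{\mathbf{w}}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\bu}{\bar{\mathbf{u}}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vn}{\mathbf{n}}
\newcommand{\vv}{\mathbf{v}}

\begin{document}
\title{A Corrected Convergence Bound with a Short Proof for Decentralized Federated Learning over Unreliable D2D Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In decentralized federated learning (DFL) over device-to-device (D2D) networks, clients hold different data and lose packets. Wu, Xu, Zeng, Li and Liu stated a convergence bound for this setting whose error floor is linear in a neighborhood discrepancy $\tau$. That theorem cannot be proved at full strength, because it is false. We give a counterexample with two clients and convex scalar losses, and show that no constant factor repairs it. Under the same assumptions, we then prove a corrected bound from one descent inequality, one Pythagorean identity and the Cauchy--Schwarz inequality. For smoothness $\beta$, initial optimality gap $\Delta$ and $\tau<\beta\Delta$, the worst-case floor has order exactly $(\beta^2\Delta^2\tau)^{1/3}$. The same proof recovers the original inequality in expectation, with its original constants, on a parameter range that is optimal up to a factor of $15$, and also under either of two structural conditions.
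\end{abstract}

\begin{IEEEkeywords}
Decentralized federated learning, Unreliable links, Client drift, Convergence analysis, Lower bounds.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{W}{ireless} devices can train a shared model without a server by communicating over device-to-device (D2D) links. The accuracy of such decentralized federated learning (DFL) depends on how much the local data differ and on how often packets are lost. Wu, Xu, Zeng, Li and Liu~\cite{wu} measure both effects by one number $\tau$, a bound on their unreliable links-aware neighborhood discrepancy. Their main result~\cite[Theorem~1]{wu} bounds the smallest squared gradient norm of the average model in terms of $\tau$, and motivates their method for learning a topology.

The difficulty is that the clients in~\cite{wu} mix gradients but never mix models. Nothing pulls two local models together once they have separated. A small discrepancy that keeps the same direction thus creates a distance growing linearly in time, whereas the proof in~\cite{wu} needs this distance to grow like a square root.

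Several earlier studies bear on this issue. Le Bars et al.~\cite{lebars} introduced neighborhood heterogeneity, and Ye et al.~\cite{ye} treated lossy D2D links, both for algorithms that mix models. Yu et al.~\cite{yu} found experimentally that gradient averaging suffers under packet loss, and attributed this to errors that accumulate without decaying. Our tools also have precedents. The descent step is a variant of the lemma of Ajalloeian and Stich~\cite{as} for biased stochastic gradient descent (SGD), and they too use a Huber loss in a negative example. Bounding drift by summing updates is standard for local SGD~\cite{stich}, and the exponents in our floor match those of the heterogeneity term of Koloskova et al.~\cite{kol}. Scalar two-client examples of drift appear in Karimireddy et al.~\cite{scaffold}. We know of no earlier correction or other proof of~\cite[Theorem~1]{wu}.

This paper makes three contributions. (1) We give a short, self-contained proof of a corrected bound under the assumptions of~\cite{wu}. (2) We deduce the original inequality in three cases. (3) We construct an instance that refutes the original statement and shows that the corrected floor is sharp up to a constant factor.

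\section{System Model}
This section recalls the optimization problem and the link model of~\cite{wu}.

\subsection{Decentralized optimization with gradient mixing}
There are $N$ clients, and client $i$ has the objective $f_i(\w)=\E_{Z\sim P_Z^i}F(\w,Z)$ on $\mathbb{R}^d$. They seek to minimize $f=\frac1N\sum_if_i$, whose minimum value is $f^*$. As in the appendix of~\cite{wu}, all clients start at one point $\w_0$. Put $\Delta=f(\w_0)-f^*$.

In round $t$, client $j$ draws $Z_t^j\sim P_Z^j$, independently of the past and of the other clients, and sends $\vg_t^j=\nabla F(\w_t^j,Z_t^j)$. The update is
\begin{equation}\label{update}
\w_{t+1}^i=\w_t^i-\eta_t\vu_t^i,\qquad
\vu_t^i=\sum_{j=1}^N\theta_t^{i,j}\,\vg_t^j\odot\mathbf{m}_t^{i,j}.
\end{equation}
Here $\boldsymbol\Theta_t=[\theta_t^{i,j}]$ is symmetric and doubly stochastic, and $\odot$ is the coordinatewise product. We write $\bw_t$, $\bu_t$ and $\bar\vg_t$ for averages over the clients.

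\subsection{Transmission model}
The mask $\mathbf{m}_t^{i,j}\in\{0,1\}^d$ records which coordinates sent by $j$ reach $i$. Given the past and the current samples, its entries are independent Bernoulli variables with mean $p_t^{i,j}$. Under the fading model of~\cite{wu}, $-\log p_t^{i,j}$ is proportional to the squared distance between the clients. Hence $p_t^{i,i}=1$, and a pair of clients can have any success probability in $(0,1]$.

\section{Convergence Analysis}
In this section we state the assumptions of~\cite{wu}, the bound claimed there, and its replacement.

\begin{assumption}[Smoothness]\label{a1}
For every $Z$, the map $\nabla F(\cdot,Z)$ is $\beta$-Lipschitz, where $\beta>0$.
\end{assumption}

\begin{assumption}[Bounded variance]\label{a2}
For all $i$ and $\w$, $\E_{Z\sim P_Z^i}\|\nabla F(\w,Z)-\nabla f_i(\w)\|^2\le\xi^2$.
\end{assumption}

\begin{assumption}[Bounded discrepancy]\label{a3}
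For some $\tau>0$, in every round and for all values of the local models,
\begin{equation}\label{H}
\bar H:=\frac1N\sum_{i=1}^N\E\|\vu_t^i-\bar\vg_t\|^2\le\tau .
\end{equation}
\end{assumption}

Take $\eta_t=\gamma:=\eta/\sqrt T$ with $\eta>0$, and define
\[
a=\beta\gamma,\quad
\Lambda=\xi^2+(1+\beta^2\eta^2)\tau,\quad
\Phi=(\beta^2\Delta^2\tau)^{1/3}.
\]
Theorem~1 of~\cite{wu} asserts that, for $a\le1$, these assumptions imply $\min_{0\le t\le T}\|\nabla f(\bw_t)\|^2\le B_T$, where
\begin{equation}\label{B}
B_T=\frac{2\Delta}{\eta(\sqrt T-\beta\eta)}
+\frac{\sqrt T+\beta\eta}{\sqrt T-\beta\eta}\,\Lambda .
\end{equation}
The denominators vanish at $a=1$, so we assume $a<1$. Since the iterates are random, our upper bounds concern
\[
\mathcal{E}_T:=\min_{0\le t\le T}\E\|\nabla f(\bw_t)\|^2 .
\]
The counterexample in Section~\ref{sec:lower} holds on every sample path, so it does not depend on this reading. The proofs are in the appendix.

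\begin{theorem}\label{upper}
Under Assumptions~\ref{a1}--\ref{a3}, for every integer $K$ with $1\le K\le T$ and with $c=a^2\binom K2$,
\begin{equation}\label{master}
\frac1K\sum_{t=0}^{K-1}\E\|\nabla f(\bw_t)\|^2
\le\frac{2\Delta}{\gamma K}+\frac{a\,\xi^2}{(1-a)N}+(1+c)\tau .
\end{equation}
Consequently,
\begin{equation}\label{main}
\mathcal{E}_T\le\frac{2\Delta}{\eta\sqrt T}
+\frac{\beta\eta}{\sqrt T-\beta\eta}\frac{\xi^2}{N}+\tau+3\Phi .
\end{equation}
\end{theorem}

\begin{remark}
Each of the first three terms of~\eqref{main} is at most its counterpart in~\eqref{B}, and the variance term now tends to zero as $T$ grows. The additional term $3\Phi$ is the cost of the drift between local models.
\end{remark}

\begin{corollary}\label{cor}
Under Assumptions~\ref{a1}--\ref{a3}, the original bound $\mathcal{E}_T\le B_T$ holds in each of the following cases.
\begin{enumerate}
\item[(a)] $\Lambda\ge5\Phi$.
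\item[(b)] The weights and success probabilities of each round are determined by the past, and $\theta_t^{i,j}p_t^{i,j}$ does not depend on $i$.
\item[(c)] In addition to~\eqref{update}, all local models are replaced by their exact average after every $M$ rounds, where $M\le\sqrt{2T}$.
\end{enumerate}
\end{corollary}

\begin{remark}
Case (b) permits lossy links. If all links between distinct clients succeed with probability $p$, it holds for $\theta^{i,i}=p/(p+N-1)$ and $\theta^{i,j}=1/(p+N-1)$, $i\ne j$. Case (c) changes the algorithm, but needs only $O(\sqrt T)$ exact averaging steps.
\end{remark}

\section{Topology Construction}\label{sec:lower}
This section shows that a term of order $\Phi$ is unavoidable. Let $N=2$, $d=1$ and $w_0=0$. Choose parameters
\begin{equation}\label{param}
0<\epsilon<1,\quad 0<p\le1,\quad r>0,\quad R\ge r(1+1/\epsilon),
\end{equation}
and let $\psi$ be the Huber function
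\[
\psi(x)=\begin{cases}\beta x^2/2,&|x|\le r,\\
\beta r(|x|-r/2),&|x|>r.\end{cases}
\]
Use the regression loss $F(w,(X,Y))=\psi(Xw-Y)$ with features $|X|\le1$. Client~1 always observes $(1,R)$, and client~2 always observes $(0,0)$. Thus $f(w)=\psi(w-R)/2$. In every round, let $p_t^{1,2}=p_t^{2,1}=p$ and
\[
\boldsymbol\Theta_t=\frac12
\begin{pmatrix}1+\epsilon&1-\epsilon\\1-\epsilon&1+\epsilon\end{pmatrix}.
\]
Both clients follow the gradient of client~1, but client~1 moves faster. As it approaches $R$, both come to a halt, and their average is left on the linear part of $f$.

\begin{theorem}\label{lower}
Let $\beta,\Delta>0$ and $0<\tau<\beta\Delta$. The parameters~\eqref{param} can be chosen, with $p=1$ or with $p<1$, so that the initial gap is $\Delta$, Assumptions~\ref{a1}--\ref{a3} hold with constants $\beta$, $\xi=0$ and $\tau$, and
\begin{equation}\label{floor}
|f'(\bar w_t)|^2=\Phi/3\qquad\text{for all }t\ge0 .
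\end{equation}
This holds for all stepsizes $\eta_t\in[0,1/\beta]$ and every pattern of packet losses between the two clients.
\end{theorem}

\begin{remark}[The original statement is false]
Suppose $\Lambda<\Phi/3$. Then $\tau<\Phi$, so $\tau<\beta\Delta$ and Theorem~\ref{lower} applies. Its instance satisfies Assumption~\ref{a2} for every $\xi$. Since $B_T\to\Lambda$, the claimed bound fails for all large $T$. The threshold in Corollary~\ref{cor}(a) is therefore optimal up to a factor of $15$. Moreover, for $\xi=0$ and fixed $\beta,\Delta,\eta$, we have $\Phi/\Lambda\to\infty$ as $\tau\to0$. Hence no constant multiple of $B_T$ is a valid bound.
\end{remark}

\begin{remark}[The corrected floor is sharp]
If $\tau<\beta\Delta$, then $\tau<\Phi$. By~\eqref{main} and~\eqref{floor}, the worst-case value of $\mathcal{E}_T$ then lies between $\Phi/3$ and $4\Phi+O(T^{-1/2})$. If $\tau\ge\beta\Delta$, the starting point already satisfies $\|\nabla f(\w_0)\|^2\le2\beta\Delta\le2\tau$.
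\end{remark}

\section{Numerical Results}
The following instance can be checked by hand. Set $\beta=r=\eta=1$, $R=3$, $\epsilon=1/2$ and $p=9/10$. Then $\Delta=5/4$ and $\xi=0$, and by~\eqref{Hexact} below we may take $\tau=23/320$. Client~1 never passes $3$ and client~2 never passes $1$. Hence $\bar w_t\le2$ and $|f'(\bar w_t)|^2=1/4$ in every round. However,
\[
B_T=\frac{23\sqrt T+423}{160(\sqrt T-1)}<\frac14
\qquad\text{for all }T\ge742 .
\]
For example, $B_T<0.172$ at $T=10^4$.

The instance also locates the decisive error in~\cite{wu}. Let
\[
D_t^2=\frac1N\sum_{i=1}^N\|\w_t^i-\bw_t\|^2 .
\]
The estimate of the term $T_3$ in the appendix of~\cite{wu} omits the inner product between the accumulated disagreement and its next increment, and concludes that $\E D_t^2\le2t\gamma^2\tau$. For $T=10^4$ and $t=200$, this bound is less than $0.003$. In fact $w_t^1=3/2$ and $w_t^2\le1/2$, so $D_t^2\ge1/4$.

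\section{Conclusion}
Theorem~1 of~\cite{wu} does not hold as stated. A short argument gives a replacement whose floor has the sharp order $(\beta^2\Delta^2\tau)^{1/3}$, and recovers the stated inequality in the cases of Corollary~\ref{cor}. The corrected bound still improves as $\tau$ decreases, so it continues to support choosing a topology with small discrepancy. Our counterexample does not bear on Theorem~2 or the experiments of~\cite{wu}.

\appendix
\subsection{Proof of Theorem~\ref{upper}}
\begin{IEEEproof}
Assumptions~\ref{a1} and~\ref{a2} justify differentiation under the expectation, so the stochastic gradients are unbiased and each $f_i$ is $\beta$-smooth. By induction on $t$, all vectors below have finite second moments.

\emph{Descent.} Write $\nabla_t=\nabla f(\bw_t)$ and
\[
\vh_t=\frac1N\sum_j\nabla f_j(\w_t^j),\quad
\vn_t=\bar\vg_t-\vh_t,\quad \vv_t=\bu_t-\vn_t .
\]
Given the past, $\vn_t$ is an average of $N$ independent centered vectors. Thus $\E\langle\nabla_t,\vn_t\rangle=0$ and $\E\|\vn_t\|^2\le\xi^2/N$. Convexity of the squared norm gives $a\|\vv_t+\vn_t\|^2\le\|\vv_t\|^2+\frac a{1-a}\|\vn_t\|^2$. Since $\bw_{t+1}=\bw_t-\gamma(\vv_t+\vn_t)$, smoothness yields
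\begin{align}
&\frac2\gamma\,\E[f(\bw_{t+1})-f(\bw_t)]\nonumber\\
&\quad\le\E\big[-2\langle\nabla_t,\vv_t\rangle+a\|\vv_t+\vn_t\|^2\big]\nonumber\\
&\quad\le\E\|\vv_t-\nabla_t\|^2-\E\|\nabla_t\|^2+\frac{a\,\xi^2}{(1-a)N}.\label{descent}
\end{align}

\emph{Discrepancy.} Put $x_t=\|\bu_t-\bar\vg_t\|$ and $y_t^2=\frac1N\sum_i\|\vu_t^i-\bu_t\|^2$. Let $S_x=\sum_{t<K}\E x_t^2$ and $S_y=\sum_{t<K}\E y_t^2$. The Pythagorean identity
\[
\frac1N\sum_i\|\vu_t^i-\bar\vg_t\|^2=x_t^2+y_t^2
\]
and Assumption~\ref{a3} give $S_x+S_y\le K\tau$.

Since $\w_t^i-\bw_t=-\gamma\sum_{s<t}(\vu_s^i-\bu_s)$, Cauchy--Schwarz gives $D_t^2\le\gamma^2t\sum_{s<t}y_s^2$. Summing over $t<K$,
\begin{equation}\label{drift}
\beta^2\sum_{t<K}\E D_t^2\le c\,S_y .
\end{equation}
By smoothness, $\vv_t-\nabla_t=(\bu_t-\bar\vg_t)+(\vh_t-\nabla_t)$ has norm at most $x_t+\beta D_t$. The triangle inequality in $L^2$ and Cauchy--Schwarz now give
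\[
\sum_{t<K}\E\|\vv_t-\nabla_t\|^2
\le\big(\sqrt{S_x}+\sqrt{cS_y}\big)^2\le(1+c)K\tau .
\]
Summing~\eqref{descent} over $t<K$ and using $f\ge f^*$ proves~\eqref{master}.

\emph{Choice of $K$.} If $\Delta=0$, then $\nabla_0=0$ and~\eqref{main} is immediate. Otherwise put $k=\Delta/(\gamma\Phi)$ and $K=\min\{T,\lceil k\rceil\}$. Then $1/K\le1/T+1/k$ and $\binom K2\le(K-1)^2\le k^2$, so
\[
\frac{2\Delta}{\gamma K}\le\frac{2\Delta}{\gamma T}+2\Phi,
\qquad c\tau\le\frac{\beta^2\Delta^2\tau}{\Phi^2}=\Phi .
\]
A minimum is at most an average, so~\eqref{main} follows from~\eqref{master}.
\end{IEEEproof}

\subsection{Proof of Corollary~\ref{cor}}
\begin{IEEEproof}
Since $\Lambda\ge\xi^2$,
\begin{equation}\label{compare}
\begin{aligned}
B_T&=\frac{2\Delta}{\gamma T(1-a)}+\frac{2a}{1-a}\Lambda+\Lambda\\
&\ge\frac{2\Delta}{\gamma T}+\frac{a\,\xi^2}{(1-a)N}+\Lambda .
\end{aligned}
\end{equation}

In case (a), if $\tau\le2\Phi$, then $\tau+3\Phi\le\Lambda$, and~\eqref{main} and~\eqref{compare} give the result. If $\tau>2\Phi$, cubing shows that $\tau>2\beta\Delta$. A gradient step of size $1/\beta$ from $\w_0$ lowers $f$ by at least $\|\nabla_0\|^2/(2\beta)$. Hence $\|\nabla_0\|^2\le2\beta\Delta<\tau\le B_T$.

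For the other cases, note that the value of $c$ entered the proof of~\eqref{master} only through~\eqref{drift}. By~\eqref{compare}, it suffices to establish~\eqref{drift} with $K=T$ and $c=a^2T=\beta^2\eta^2$.

In case (b), the conditional mean of $\vu_t^i$ given the past is $\sum_j\theta_t^{i,j}p_t^{i,j}\nabla f_j(\w_t^j)$, which does not depend on $i$. For each $i$, the vectors $\vu_t^i-\bu_t$ are therefore martingale differences. By orthogonality, $\E D_t^2=\gamma^2\sum_{s<t}\E y_s^2\le\gamma^2S_y$. Summing over $t<T$ gives the required estimate.

In case (c), averaging preserves $\bw_t$ and resets $D_t$ to zero. Apply the derivation of~\eqref{drift} to each block of at most $M$ rounds and add the results. This gives~\eqref{drift} with the constant $a^2\binom M2\le a^2T$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{lower}}
\begin{IEEEproof}
First take any parameters satisfying~\eqref{param}, and put $G=\beta r/2$. The function $\psi'$ is $\beta$-Lipschitz and the samples are deterministic, so Assumptions~\ref{a1} and~\ref{a2} hold with $\xi=0$. The initial gap is $G(R-r/2)$.

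For arbitrary local models, let $q=-\psi'(w^1-R)$, so that $|q|\le2G$. Then $\bar g=-q/2$ and $u^1-\bar g=-\epsilon q/2$. The difference $u^2-\bar g$ equals $\epsilon q/2$ with probability $p$, and $q/2$ otherwise. Hence
\begin{equation}\label{Hexact}
\bar H\le\frac{G^2}{2}\big[(1+p)\epsilon^2+1-p\big].
\end{equation}

With $q_t=-\psi'(w_t^1-R)$, the update~\eqref{update} reads
\begin{align*}
w_{t+1}^1&=w_t^1+\tfrac{1+\epsilon}{2}\,\eta_tq_t,\\
w_{t+1}^2&=w_t^2+\tfrac{1-\epsilon}{2}\,\eta_tq_t\,m_t^{2,1}.
\end{align*}
If $w_t^1\le R$, then $0\le q_t\le\beta(R-w_t^1)$, and so $w_{t+1}^1\le R$. By induction, $w_t^1\le R$ and $q_t\ge0$ for all $t$. Comparing increments gives $w_t^2\le\frac{1-\epsilon}{1+\epsilon}w_t^1$. Thus, by~\eqref{param},
\[
\bar w_t\le\frac{w_t^1}{1+\epsilon}\le\frac R{1+\epsilon}\le R-r ,
\]
and $f'(\bar w_t)=-G$ for all $t$.

Finally, given $\beta$, $\Delta$ and $\tau$, choose
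\[
\epsilon=\Big(\frac{\tau}{\beta\Delta}\Big)^{1/3},\quad
r=\frac2\beta\sqrt{\frac\Phi3},\quad
R=\frac\Delta G+\frac r2,
\]
and any $p\in(0,1]$ with $1-p\le4\epsilon^2$. Then $0<\epsilon<1$, the initial gap is $\Delta$, and $3G^2=\Phi=\beta\Delta\epsilon$. It follows that $R=\frac{3r}{2\epsilon}+\frac r2\ge r(1+1/\epsilon)$, so~\eqref{param} holds. By~\eqref{Hexact}, $\bar H\le3G^2\epsilon^2=\tau$. Since $G^2=\Phi/3$, this proves~\eqref{floor}.
\end{IEEEproof}

\end{document}
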